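# The asymptotic parallel time of smooth nonlinear model predictive control in a bounded fan-in oracle model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case parallel time needed to evaluate a nonlinear model predictive control law is determined to leading order. The problems have a bounded stage dimension and only equality constraints. Their Euler–Lagrange equations have $r\ge2$ bounded derivatives and an inverse Jacobian of norm at most $\kappa$. The controller has $M$ processors and an arbitrary $M$-bit table computed offline. In one step, a processor either evaluates the model and its derivatives at one point or reads one other processor; local computation is free. Suppose that $M$ exceeds a fixed power of $\kappa\log(1/\varepsilon)$. Then a Newton-type method of order $r$ with recursive doubling reaches accuracy $\varepsilon$ in the optimal number of steps, up to a factor that tends to one as its iteration count grows. For $r=2$, fixed $\kappa$, a fixed range of initial states, and $M$ polylogarithmic in $1/\varepsilon$, this number is asymptotically $(1+\lceil\log_2N\rceil)\log_2\log_2(1/\varepsilon)$ for a fixed horizon $N$ and $\frac12(\log_2\log_2(1/\varepsilon))^2$ for long horizons. The lower bound covers randomized, pipelined, and delayed algorithms, and it holds for a scalar time-invariant linear plant with a strongly convex cost.

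**Keywords:** Nonlinear model predictive control; Newton-type; Parallel algorithm; Lower bound

## 1. Introduction

Nonlinear model predictive control (NMPC) computes its input by solving an optimal control problem over $N$ stages after each state measurement. The time spent on this problem delays the feedback. Part of the work can be done in advance, by tabulating the control law (Johansen, 2004) or by preparing a solution for a predicted state (Diehl, Bock, & Schlöder, 2005). The remaining work can be spread over many processors.

Parallel methods follow two approaches. The first keeps Newton's method and solves each linearized problem in $\mathcal O(\log N)$ parallel steps (Nielsen & Axehill, 2015; Iacob, Abdulsamad, & Särkkä, 2024; Pas & Patrinos, 2025). From a good initial guess, accuracy $\varepsilon$ then costs $\mathcal O(\log N\cdot\log\log(1/\varepsilon))$ steps. A product of iteration count and scan depth also arises in parallel simulation (Gonzalez et al., 2025). The second approach weakens the coupling between the stages, for example by using overlapping subproblems (Na, Shin, Anitescu, & Zavala, 2022). Deng and Ohtsuka (2019) let each stage use a sensitivity matrix from the previous iteration. Their matrix recursion thereby becomes a pipeline that runs across iterations, and the convergence remains superlinear. Only two vector sweeps per iteration are left sequential.

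This raises the question of whether *all* communication along the horizon can be overlapped with the iterations. If so, the product $\log N\cdot\log\log(1/\varepsilon)$ might become a sum. The lower bounds known to us do not exclude this. Some count evaluations or rounds of evaluations and treat communication as free (Brent, Winograd, & Wolfe, 1973; Nemirovski, 1994; Arjevani, Shamir, & Shiff, 2019). Fan-in arguments charge for combining the data once (Munro & Paterson, 1973; Worley, 1988). Kung (1976) treats the exact evaluation of rational recurrences. Pan, Castellano, Shen, and Mallada (2026) quantify the value of offline memory, with projected gradient descent as the online method.

In this paper, the question is answered negatively for machines with bounded fan-in and oracle access to the model. For smooth, regular problems of bounded stage dimension, and with a number of processors above a polynomial threshold, the optimal time is determined with its leading constant (Theorem 2). No algorithm asymptotically improves on waiting, in every Newton-type iteration, for all stages that matter at the current accuracy. This remains true after unlimited offline computation with a bounded stored result. The upper bound combines standard tools, and the main contribution is the lower bound. A product bound is also proved for polynomial dynamics of high dimension when only two derivatives can be evaluated (Theorem 3).

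Section 2 defines the problems and the controllers. Section 3 gives the algorithm, and Section 4 proves that it is optimal. Polynomial dynamics are treated in Section 5, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Nonlinear model predictive control

We use the reverse-time form of Deng and Ohtsuka (2019):

$$
\begin{aligned}
\min\ &\sum_{i=1}^N L(u_i,x_i,p_i)+\varphi(x_N,p_N)\\
\text{s.t. }\ &x_{i-1}+\mathscr F(u_i,x_i,p_i)=0,\quad g(u_i,x_i,p_i)=0,\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

The functions and the parameters $p_i$ are known offline. The measured state $x_0$ is only known to lie in a cube of side $\sigma\in(0,1]$, which we take to be $X=[1,1+\sigma]^{n_x}$. A small $\sigma$ represents an accurate prediction of the state.

Let $\lambda_i$ and $\mu_i$ be the multipliers, and let $\mathcal V_i=(\lambda_i,\mu_i,u_i,x_i)\in\mathbb R^n$. The Euler–Lagrange equations $\mathcal U(\mathcal V)=0$ have the form

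$$
\mathcal U_i(\mathcal V)=R_i(\mathcal V_i)+(x_{i-1},0,0,\lambda_{i+1}),\qquad \lambda_{N+1}=0.
$$

Here $R_i$ is the gradient of $L+\lambda^T\mathscr F+\mu^Tg$ with respect to $\mathcal V_i$, with $\varphi$ added to $L$ when $i=N$. The Jacobian $J=\mathcal U'$ is block tridiagonal.

Fix integers $r\ge2$ and $\bar n\ge3$ and a number $\beta\ge3$. Let $\kappa\ge6$.

**Assumption 1.** There is a designated solution $\mathcal V^*(x_0)$ that is continuous on $X$, has entries of modulus at most $\kappa$, and satisfies $\|J(\mathcal V^*(x_0))^{-1}\|\le\kappa$.

**Assumption 2.** The functions in (1) are of class $C^{r+1}$. For $x_0\in X$, the derivatives of $R_i$ of orders $1,\dots,r$ have norm at most $\beta$ within distance $1$ of $\mathcal V_i^*(x_0)$.

The problems with $n\le\bar n$ that satisfy both assumptions form the class $\mathcal P(N,\kappa,\sigma)$. Convexity is not required.

### 2.2. Parallel controllers

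A *controller of size $M$* works in two phases. Offline, it computes a table of $M$ bits as an arbitrary function of the problem. Online, each of $M$ processors receives the dimensions, the table, $x_0$, and a common random seed. In each *step*, every processor performs at most one of the following actions, chosen on the basis of its own state.

- **Evaluate.** Select a stage and a point $(u,x)$, and receive the values and all available derivatives of the stage functions there.
- **Read.** Select another processor and receive its entire state at the end of the previous step.

Local computation and message lengths are unrestricted, and concurrent reads are allowed. The programs are measurable and may depend on $N,\kappa,\sigma,\varepsilon,M$. After a prescribed number of steps, processor 1 outputs $\hat u$.

The controller has *accuracy $\varepsilon$* if $\|\hat u-u_1^*(x_0)\|\le\varepsilon$ with probability at least $1/2$, for every problem in the class and every $x_0\in X$. We denote by $T^*$ the least number of steps of such a controller for $\mathcal P(N,\kappa,\sigma)$.

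**Remark 1.** A controller need not be iterative. It may pipeline its work, use outdated information, or evaluate at speculative points. The table may hold an explicit control law, the weights of a neural network, or a warm start.

### 2.3. Notations

Logarithms are to base 2 unless indicated. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\mathcal V\|_\infty=\max_i\|\mathcal V_i\|$. The constants $C,C_1,\dots$ depend only on $r,\beta,\bar n$, and $C$ may change between occurrences. Set

$$
a=\log(M/\sigma),\qquad b=\log(1/\varepsilon),\qquad K=\lceil\log_r(b/a)\rceil .
$$

Up to a constant factor, $a$ is the number of correct bits that a table can supply, and $b$ is the number required. Except in Section 5, we assume

$$
\varepsilon\le\tfrac12,\qquad a<b,\qquad M\ge(\kappa b)^{c_0},\tag{2}
$$

where $c_0=c_0(r,\beta,\bar n)$ is sufficiently large. Finally, define

$$
\tau(w)=1+\lceil\log w\rceil,\qquad \nu=\tau(\min\{N,\kappa b\}),\qquad
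\Phi=\sum_{j=0}^{K-1}\tau\big(\min\{N,\kappa ar^j\}\big).\tag{3}
$$

## 3. Windowed Newton method

### 3.1. Motivation

An iteration of order $r$ multiplies the number of correct bits by $r$, so about $K$ iterations lead from $a$ bits to $b$ bits. Inverses of band matrices decay exponentially away from the diagonal (Demko, Moss, & Smith, 1984). Hence only $\mathcal O(\kappa d)$ neighboring stages matter for an accuracy of $d$ bits. Evaluating $w$ stages and collecting the results by recursive doubling (Kogge & Stone, 1973) takes $\tau(w)$ steps. Adding these costs gives $\Phi$.

### 3.2. Algorithm

Let $\ell\ge4$ be a power of two, and let $W_i=[i-\ell+1,i+\ell-2]\cap[1,N]$. For a nonsingular $J$, define an approximate inverse $B$ by

$$
(By)_i=\text{the $i$th block of }\ \arg\min\{\|J\Delta-y\|:\Delta_l=0\text{ for }l\notin W_i\}.\tag{4}
$$

This involves only the block rows in $[i-\ell,i+\ell)$. The least-squares form avoids any regularity assumption on subproblems.

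**Algorithm 1** ($k$th iteration of the windowed Newton method)

*Input:* $\mathcal V^k$ and a window length $\ell_k$. *Output:* $\mathcal V^{k+1}$.

1. Processor $i$ evaluates stage $i$ at $\mathcal V_i^k$. Let $\tilde{\mathcal U}$ be $\mathcal U$ with each $R_i$ replaced by its Taylor polynomial of degree $r-1$ at $\mathcal V_i^k$.
2. By recursive doubling, processor $i$ collects the iterates and Taylor polynomials of all stages within distance $2r\ell_k$.
3. Let $B$ be given by (4) for $J(\mathcal V^k)$ and $\ell_k$. Processor $i$ computes block $i$ of $\mathcal V^{k+1}=Z^{r-1}$, where $Z^0=\mathcal V^k$ and $Z^{s+1}=Z^s-B\,\tilde{\mathcal U}(Z^s)$.

For $r=2$ and $\ell_k>N$, this is Newton's method.

**Theorem 1.** *Under (2), Algorithm 1 with suitable window lengths and a tabulated initial guess is a deterministic controller of size $M$ and accuracy $\varepsilon$ for $\mathcal P(N,\kappa,\sigma)$. It takes at most $\Phi+C\nu$ steps.*

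Appendix A contains the proof.

**Remark 2.** For $r=2$, long messages are unnecessary. For an interval of rows, minimize its share of $\|J\Delta-y\|^2$ over the blocks that occur in no other row. The result is a quadratic function of at most four blocks, and the functions of two adjacent intervals can be merged in $\mathcal O(n^3)$ operations. Pad the horizon with empty stages and apply the doubling to these functions. Then (4) is computed with $\mathcal O(n^2)$ numbers per message, $\mathcal O(n^3)$ operations per step, and $\mathcal O(1)$ additional steps per iteration.

## 4. Optimal parallel time

### 4.1. Hard problem

We perturb a quadratic cost randomly on a sequence of ever finer scales. The place where one scale matters depends on the previous scale at many stages. Until those values have been collected, evaluations at the finer scale are made in the wrong place. Hiding information on nested scales is a standard device in oracle complexity (Nemirovsky & Yudin, 1983). Here it is arranged so that the fan-in argument applies anew on every scale.

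Let $h=3/\kappa$, $\rho=1-h$, and $\gamma=2^{-a}=\sigma/M$. Consider the scalar time-invariant problem

$$
x_i=x_{i-1}+hu_i,\qquad L(u,x)=\frac h2u^2+\frac h{2\rho}x^2-G(x),\qquad \varphi(x)=\frac12x^2.\tag{5}
$$

After elimination of $u$, its optimality condition involves the tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(\rho+\rho^{-1},\dots,\rho+\rho^{-1},\rho^{-1})$. Inverting this matrix gives

$$
x_i=\rho^ix_0+\sum_{l=1}^N\Gamma_{il}G'(x_l),\qquad
\Gamma_{il}=\frac{\rho}{1+\rho}\big(\rho^{|i-l|}-\rho^{i+l}\big).\tag{6}
$$

In particular,

$$
h\rho^{i+l}\le\Gamma_{il}\le\tfrac12\rho^{|i-l|},\qquad \sum_l\Gamma_{il}\le1/h.\tag{7}
$$

There are $m=K-C_1$ levels, where the integer $C_1$ is fixed in Lemma 4. We suppose for now that $m\ge1$. Put $w_{m+1}=1$ and, for $1\le j\le m$,

$$
\begin{gathered}
w_j=\min\{N,\lceil\kappa ar^{j-1}/j^2\rceil\},\qquad \delta_1=\gamma^6\rho^{w_1},\\
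\alpha_j=\gamma^{r+2}\delta_j^r,\qquad \delta_{j+1}=\gamma^6\rho^{w_j+w_{j+1}}\alpha_j .
\end{gathered}\tag{8}
$$

Let $t_0=0$ and $t_j=t_{j-1}+\tau(w_j)$. Since $ar^{K-1}<b$, condition (2) gives

$$
t_m\le\sum_{j=1}^{m+1}w_j\le\sqrt M.\tag{9}
$$

The *cells of level $j$* are the intervals $c=[k_c\delta_j,(k_c+1)\delta_j)$, $k_c\in\mathbb Z$, that meet $[(1-2\gamma)\rho^{w_j},2]$. Choose a smooth function $\psi$ with compact support in $(0,1)$ such that $\psi'=1$ on $[\gamma,1-\gamma]$ and $|\psi^{(s)}|\le C\gamma^{-s}$ for $s\le r+1$. The identity multiplied by a cutoff function has these properties. For coefficients $\theta_c\in[-1,1]$, set

$$
G(x)=\sum_{j=1}^m\ \sum_{c\text{ of level }j}\theta_c\,\alpha_j\delta_j\,\psi(x/\delta_j-k_c).\tag{10}
$$

The answer to an evaluation depends only on the coefficients of the cells that contain its $x$-component. There is at most one such cell per level.

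For $x_0\in[1,1+\gamma]$, define

$$
x_i^{(0)}=\rho^ix_0,\qquad x_i^{(j)}=x_i^{(j-1)}+\alpha_j\sum_{l\le w_j}\Gamma_{il}\,\theta_{c(l,j)},\tag{11}
$$

where $c(l,j)$ is the cell of level $j$ containing $x_l^{(j-1)}$. These cells are called *relevant*. Those of level $j$ depend only on $x_0$ and the coefficients of lower levels. We call $(\theta,x_0)$ *regular* if $\operatorname{dist}(x_i^{(j-1)},\delta_j\mathbb Z)>2\gamma\delta_j$ for all $j\le m$ and $i\le w_j$.

### 4.2. Lower bound

Four lemmas prepare the main theorem. Lemma 1 limits what a processor can know, and Lemma 2 removes the table. Lemma 3 identifies the solution of the hard problem, and Lemma 4 compares its parameters with $\varepsilon$ and $\Phi$.

The *cone* of a processor's state is the set of evaluations on which it is built. It is initially empty. An evaluation adds itself to the cone, and a read adds the cone of the state that is read.

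**Lemma 1.** *Fix the table, $x_0$, and the seed.*

*(i) A state is unchanged by any change of the problem that preserves the answers to the evaluations in its cone.*

*(ii) For $s\ge1$, the cone of a state after step $t+s$ contains at most $2^{s-1}$ evaluations made after step $t$.*

**Proof.** Part (i) follows by induction on the step, since each action is determined by the preceding state. In (ii), the bound is $1$ for $s=1$. A further step either adds one evaluation or unites two cones, so it at most doubles the bound. □

The next lemma is the multi-instance argument used against preprocessing in cryptography; see Impagliazzo and Kabanets (2010) and Chung, Guo, Liu, and Qian (2020).

**Lemma 2.** *Let $\theta$ be random, and let $\omega,\omega_1,\dots,\omega_M$ be i.i.d. and independent of $\theta$. For each $\pi\in\{0,1\}^M$, let $S_\pi$ be a measurable set with $\Pr[(\theta,\omega_k)\in S_\pi\text{ for all }k\le M]\le p^M$. Then*

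$$
\mathbb E_\theta\max_\pi\Pr\nolimits_\omega[(\theta,\omega)\in S_\pi]\le2p .
$$

**Proof.** Write $f_\pi(\theta)=\Pr_\omega[(\theta,\omega)\in S_\pi]$. The hypothesis says that $\mathbb Ef_\pi^M\le p^M$. By Jensen's inequality, $(\mathbb E\max_\pi f_\pi)^M\le\sum_\pi\mathbb Ef_\pi^M\le(2p)^M$. □

**Lemma 3.** *For every $\theta$, problem (5), (10) has a strongly convex stage cost and belongs to $\mathcal P(N,\kappa,\sigma)$. For $x_0\in[1,1+\gamma]$, the cells $c(1,j),\dots,c(w_j,j)$ exist and are distinct. If $(\theta,x_0)$ is regular, the optimal trajectory is $x^{(m)}$.*

**Proof.** See Appendix B.

**Lemma 4.** *For a sufficiently large $C_1$, we have $\delta_{m+1}\ge\varepsilon$ and $t_m\ge\Phi-C\nu\log(2+\min\{K,\nu\})$.*

**Proof.** See Appendix C.

**Theorem 2.** *Under (2), the optimal number of steps for $\mathcal P(N,\kappa,\sigma)$ satisfies*

$$
\Phi-C\nu\log(2+\min\{K,\nu\})\ \le\ T^*\ \le\ \Phi+C\nu .\tag{12}
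$$

*In particular, $T^*=\big(1+\mathcal O(K^{-1}\log(2+K))\big)\Phi$, uniformly in $N,\kappa,\sigma,\varepsilon,M$. The lower bound holds already for the scalar, time-invariant, strongly convex problems (5).*

**Proof.** The upper bound is Theorem 1. If $m\le0$, then $\Phi\le C_1\nu$ and the lower bound is trivial. Otherwise, by Lemma 4, it suffices to exclude a controller of accuracy $\varepsilon$ with $T<t_m$ steps.

Let the $\theta_c$ be independent and uniform on $[-1,1]$. Let $\omega$ consist of the seed and of $x_0$, drawn uniformly from $[1,1+\gamma]\subset X$. For a table $\pi$, let $S_\pi$ be the set of $(\theta,\omega)$ for which

$$
(\theta,x_0)\text{ is not regular}\quad\text{or}\quad|x_0+h\hat u-x_1^{(m)}|\le\delta_{m+1}.
$$

By Lemmas 3 and 4, $S_\pi$ contains every run with error at most $\varepsilon$. We verify the hypothesis of Lemma 2 with $p=1/8$. It then follows that, for some $\theta$, every table has success probability at most $1/4$ on average over $x_0$. This is the required contradiction.

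*Step 1. Earlier runs.* Fix $\pi$ and run the controller successively on $\omega_1,\dots,\omega_M$. After each run, expose its $\omega$ and the coefficients of all cells that are relevant or contain an evaluation point. This exposes at most $MT+w_j\le M^2$ cells of level $j$, and it determines whether the run is in $S_\pi$.

Condition on everything exposed before the current run. At most $M^3$ cells per level are exposed. Changing the other coefficients changes neither the earlier runs nor the set of exposed cells. Hence the other coefficients are still independent and uniform. It remains to show that the current run is in $S_\pi$ with conditional probability at most $1/8$.

Regard $x_0+h\hat u$ as an evaluation point chosen by processor 1 in step $T+1\le t_m$. Define two sequences of events.

- $\mathcal A_j$, for $j\le m$: every $x_i^{(j-1)}$ with $i\le w_j$ lies in an unexposed cell of level $j$, at distance more than $2\gamma\delta_j$ from its ends.
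- $\mathcal E_j$, for $j\le m+1$: no evaluation point of steps $1,\dots,t_{j-1}$ is within $\delta_j$ of any $x_i^{(j-1)}$ with $i\le w_j$.

The event $\mathcal E_1$ is certain. If $\mathcal A_1,\dots,\mathcal A_m$ and $\mathcal E_{m+1}$ hold, the run is not in $S_\pi$.

*Step 2. One unknown coefficient hides the next level.* For $i\le w_1$, the point $x_i^{(0)}$ is uniform on an interval of length at least $\delta_1/\gamma^5$.

Now condition on $\omega$ and the coefficients of levels below $j$, and suppose that $\mathcal A_j$ holds. This fixes the relevant cells of level $j$. Choose $l\le w_j$ and condition on all coefficients except $\theta_{c(l,j)}$. By (7), (8), (11), and $h\ge\gamma$, each $x_i^{(j)}$ with $i\le w_{j+1}$ is then uniform on an interval of length

$$
2\alpha_j\Gamma_{il}\ge\delta_{j+1}/\gamma^5.\tag{13}
$$

A point that is uniform on an interval of length at least $\delta/\gamma^5$ lies within $2\gamma\delta$ of $\delta\mathbb Z$ with probability at most $8\gamma$. It lies in one of $M^3$ given cells of length $\delta$ with probability at most $M^3\gamma^5\le\gamma$. Therefore

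$$
\Pr[\mathcal A_1^c]\le9\gamma w_1,\qquad\Pr[\mathcal A_j\setminus\mathcal A_{j+1}]\le9\gamma w_{j+1}\quad(j<m).\tag{14}
$$

*Step 3. Every processor misses a coefficient.* Fix $j\le m$, a processor, and a step $t\le t_j$. Let $y(\theta,\omega)$ be the $x$-component of the point that the processor evaluates in this step, with $y=\infty$ if there is none. For $l\le w_j$, let $y_l$ be the value of $y$ when $\theta_{c(l,j)}$ is replaced by zero.

The point $y$ is determined by a state after step $t-1\le t_{j-1}+\lceil\log w_j\rceil$. By Lemma 1(ii), the cone of this state contains fewer than $w_j$ evaluations made after step $t_{j-1}$. On $\mathcal E_j$, no earlier evaluation lies in a relevant cell of level $j$. These $w_j$ cells are disjoint, so one of them, say $c(l,j)$, contains no evaluation point of the cone. Lemma 1(i) gives $y=y_l$.

For each fixed $l$, the variable $y_l$ is constant under the conditioning used in (13). Hence

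$$
\Pr\big[\mathcal A_j\text{ and }|y_l-x_i^{(j)}|\le\delta_{j+1}\big]\le2\gamma^5,\qquad i\le w_{j+1}.
$$

A union bound over the processor, $t$, $l$, and $i$, together with (9), yields

$$
\Pr[(\mathcal A_j\cap\mathcal E_j)\setminus\mathcal E_{j+1}]\le2Mt_mw_jw_{j+1}\gamma^5\le\gamma w_{j+1}.\tag{15}
$$

*Step 4. Summation.* By (9), (14), and (15), the current run is in $S_\pi$ with probability at most $10\gamma\sqrt M\le1/8$. This proves (12).

For $j\ge(K-1)/2$ we have $\kappa ar^j\ge(\kappa b/r)^{1/2}$. At least half of the terms of $\Phi$ are thus at least $\nu/C$. Hence $\Phi\ge K\nu/C$, and the relative estimate follows. □

**Remark 3.** The lower bound persists if a step may also minimize $L+f$ exactly, for any closed proper convex function $f(u,x)$ chosen by the processor. This covers the stage subproblems of splitting methods. By strong convexity, the minimizer does not change when the coefficients of cells not containing it are changed, and the proof uses no other property of an evaluation. If a processor may read $q-1$ others per step, the same proof gives $T^*\ge\sum_{j\le m}(1+\lceil\log_qw_j\rceil)$.

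### 4.3. Rate of convergence

**Corollary 1.** *Fix $\kappa$ and $\sigma$. In (i) and (ii), let $\varepsilon\to0$ with $M$ satisfying (2) and bounded by a polynomial in $\log(1/\varepsilon)$.*

*(i) For fixed $N$, $\ T^*\sim(1+\lceil\log N\rceil)\log_r\log(1/\varepsilon)$.*

*(ii) For $N\ge\kappa\log(1/\varepsilon)$, $\ T^*\sim(\log\log(1/\varepsilon))^2/(2\log r)$.*

*(iii) Fix $N$. Suppose that a deterministic iterative controller of fixed size uses $t$ steps per iteration, and that its worst-case error on $\mathcal P(N,\kappa,\sigma)$ after $k$ iterations is $\varepsilon_k\to0$. Then*

$$
\limsup_{k\to\infty}\big(\log(1/\varepsilon_k)\big)^{1/k}\le r^{\,t/(1+\lceil\log N\rceil)}.
$$

**Proof.** Here $a=\mathcal O(\log b)$, so $K\sim\log_rb$. In (i), all but boundedly many terms of $\Phi$ equal $\tau(N)$. In (ii), the $j$th term is $j\log r+\mathcal O(\log a)$. For (iii), enlarge the controller with idle processors and unused bits so that (2) holds for $\varepsilon=\varepsilon_k$. Then (i) gives $kt\ge(1-o(1))\tau(N)\log_r\log(1/\varepsilon_k)$. □

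By (iii), a worst-case order that stays bounded away from one as $N$ grows requires $\Omega(\log N)$ steps per iteration. For $r=2$, quadratic convergence requires the full $1+\lceil\log N\rceil$ steps of Newton's method. Formula (3) also prices the other resources: raising $M/\sigma$ to the power $r$ removes only the first term of $\Phi$.

## 5. Polynomial dynamics

The cost (10) has fine structure on many scales. In high dimension, a product bound holds even for polynomials of fixed degree, provided that only two derivatives can be evaluated.

**Theorem 3.** *Suppose that evaluations return only values and first and second derivatives. For every $c\ge1$, there are constants $q$ and $C$, depending only on $c$, with the following property. Let $N\ge C$, $N\le M\le N^c$, and $a<b$. Consider the problems with polynomial data of degree at most $q$ and $n\le M^4$ that satisfy Assumptions 1 and 2 with $\kappa=8N$ and $\beta=3$. Every controller of size $M$ and accuracy $\varepsilon$ for these problems takes at least*

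$$
C^{-1}\log N\cdot\big(\min\{\log(b/a),\sqrt N\}-C\big)
$$

*steps.*

**Proof.** Set

$$
q=12\lceil c\rceil+3,\quad w=\lfloor\sqrt N\rfloor,\quad \bar t=\lfloor\tfrac12\log w\rfloor,\quad d=M^3+1 .
$$

Let $1\le m\le w$, and consider a controller with at most $m\bar t$ steps.

*Step 1. The problem.* The state is $(y,z^1,\dots,z^{m+1})$, with $y\in\mathbb R$ and $z^j\in\mathbb R^d$. For $j\le m$, let $I_j=\{(j-1)w+1,\dots,jw\}$. The dynamics are

$$
y_i=y_{i-1}+u_i/N,\qquad z_i^{j+1}=z_{i-1}^{j+1}+\eta\,\Theta_i(z_i^j)^{\otimes q}\quad(i\in I_j),
$$

and all other components stay constant. The matrices $\Theta_i\in\mathbb R^{d\times d^q}$ have independent standard Gaussian entries. Take $L=u^2/(2N)$ and $\varphi=\eta\,y\,e_1^Tz^{m+1}$. The Euler–Lagrange equations are triangular, and their unique solution satisfies

$$
u_1^*=-\eta\,e_1^T\zeta_{m+1},\qquad\zeta_1=z_0^1,\qquad\zeta_{j+1}=z_0^{j+1}+\eta\sum_{l\in I_j}\Theta_l\zeta_j^{\otimes q}.
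$$

With probability at least $1/2$, all entries of all $\Theta_i$ have modulus at most $M$. Choose $\eta=M^{-C}$ so small that, on this event, the terms of $R_i$ containing $\eta$ and all their derivatives have norm at most $1/(8N)$ wherever the entries of $\mathcal V_i$ are at most $4$ in modulus. Solving the triangular equations then shows that the entries of $\mathcal V^*$ are at most $3$ in modulus. For $\eta=0$, summing the difference equations gives $\|J^{-1}\|\le4N$, and $\|R_i'\|\le2$. Hence both assumptions hold on this event.

*Step 2. Exposed information.* For $v\in\mathbb R^d$, let $\mathcal S(v)$ be the span of the tensors $v_1\otimes\dots\otimes v_q$ in which at least $q-2$ factors equal $v$. An evaluation of stage $l\in I_j$ at a point with $z^j=v$ is determined by the restriction of $\Theta_l$ to $\mathcal S(v)$. We expose this restriction and call $v$ a *probe of layer $j$*.

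As before, fix a table and perform $M$ runs, now with $x_0$ uniform on $X$. After each run, expose also $\Theta_l$ on $\mathcal S(\zeta_j)$ for all $j\le m$ and $l\in I_j$, and count $\zeta_j$ as a probe. The error of that run is then determined. Condition on the earlier runs.

Let $Y_j$ consist of the probes of layer $j$ from the earlier runs and from the first $(j-1)\bar t$ steps of the current run. Then $|Y_j|\le M^3<d$. Define

$$
D_j=\operatorname{dist}\Big(\zeta_j^{\otimes q},\ \sum_{v\in Y_j}\mathcal S(v)\Big).
$$

Choose a unit vector $\xi\perp Y_1$ on the basis of the earlier runs. The density of $\xi^T\zeta_1$ is at most $\sqrt d/\sigma$. Thus $D_1\ge|\xi^T\zeta_1|^q\ge\gamma^{4q}$ except with probability $\gamma^2$, where again $\gamma=\sigma/M$.

*Step 3. From one layer to the next.* For $l\in I_j$, let $\mathcal G_l$ be generated by the earlier runs, the current $x_0$ and seed, all $\Theta_{l'}$ with $l'\ne l$, and the exposures of the first $(j-1)\bar t$ steps. Each exposed subspace of $\Theta_l$ was selected using only previous exposures and variables independent of $\Theta_l$. Given $\mathcal G_l$, the matrix $\Theta_l$ is therefore standard Gaussian on the orthogonal complement of these subspaces. Consequently, $\zeta_{j+1}$ is conditionally Gaussian with covariance $s^2I$, where $s\ge\eta D_j$.

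Suppose that $j<m$. Obtain $Y^l$ from $Y_{j+1}$ by discarding the current probes chosen from a state whose cone contains an evaluation of stage $l$ after step $(j-1)\bar t$. All other states can be simulated from $\mathcal G_l$, so $Y^l$ is $\mathcal G_l$-measurable. Choose a $\mathcal G_l$-measurable unit vector $\xi_l\perp Y^l$. Except with probability $w\gamma^2$,

$$
|\xi_l^T\zeta_{j+1}|\ge\gamma^2\eta D_j\qquad\text{for all }l\in I_j.
$$

By Lemma 1(ii), each probe is discarded for at most $\sqrt w$ values of $l$. Draw $l_1,\dots,l_q$ independently and uniformly from $I_j$. The probability that some probe is discarded for at least $q-2$ of these draws is at most $M^3q^2w^{-(q-2)/2}<1$. So there is a tuple for which every $v\in Y_{j+1}$ is orthogonal to at least three factors of $\xi_{l_1}\otimes\dots\otimes\xi_{l_q}$. This unit tensor is orthogonal to every such $\mathcal S(v)$, whence

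$$
D_{j+1}\ge(\gamma^2\eta D_j)^q.
$$

*Step 4. The output.* For some $l\in I_m$, the cone of the output contains no evaluation of stage $l$ after step $(m-1)\bar t$. On that event, $\hat u$ coincides with a $\mathcal G_l$-measurable variable. A union bound over $l$ gives $|\hat u-u_1^*|\ge\gamma^2\eta^2D_m$ except with probability $w\gamma^2$.

Altogether, the error is at least $2^{-Caq^m}$ except with probability $(mw+1)\gamma^2\le1/16$. This error exceeds $\varepsilon$ for $m=\min\{w,\lfloor\log_q(b/a)-C\rfloor\}$; if this number is below $1$, the theorem is trivial. By Lemma 2 and Markov's inequality, with probability at least $3/4$ over the $\Theta_i$, every table has success probability below $1/2$. Some such realization also lies in the event of Step 1. Hence more than $m\bar t$ steps are needed. □

## 6. Conclusion

For smooth, regular NMPC problems of bounded stage dimension, the optimal time in the bounded fan-in oracle model is given to leading order by (3), under condition (2). The number of Newton-type iterations and the logarithmic cost of coupling the stages multiply, whatever algorithm is used. A product bound, without a sharp constant, also holds for high-dimensional polynomial dynamics with second-order evaluations.

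These are worst-case statements, and the leading constant is identified only as the iteration count grows. The model charges the same for a matrix as for a vector, so it does not measure the arithmetic that the method of Deng and Ohtsuka (2019) removes from the critical path. Machines with concurrent writes, and online access to a symbolic model too large for the table, are not covered.

## Appendix A. Proof of Theorem 1

*Approximate inverse.* Suppose that $\|J\|\le\beta+2$ and $\|J^{-1}\|\le2\kappa$. We claim that

$$
\|B\|_\infty\le2\kappa\sqrt{2\ell},\qquad\|I-BJ\|_\infty\le C\kappa^2\exp(-\ell/(C\kappa)).\tag{A.1}
$$

Any set of columns of $J$ has smallest singular value at least $1/(2\kappa)$, and (4) uses at most $2\ell$ blocks of $y$. This gives the first bound.

For the second, let $Q=J^TJ$ and $W=W_i$. The normal equations give

$$
(BJ\Delta-\Delta)_i=\big(Q_{WW}^{-1}f\big)_i,\qquad f=Q_{WW^c}\Delta_{W^c}.
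$$

Since $Q$ has block bandwidth two, $\|f\|\le C\|\Delta\|_\infty$, and $f$ is supported at distance at least $\ell-3$ from $i$. The spectrum of $Q_{WW}$ lies in $[1/(4\kappa^2),(\beta+2)^2]$. A shifted Chebyshev polynomial provides a polynomial $P$ of degree $\ell/2-2$ with $|1-tP(t)|\le2\exp(-\ell/(C\kappa))$ on this interval. Moreover, $(P(Q_{WW})f)_i=0$ by the bandwidth. This proves (A.1).

*Parameters.* Put

$$
b_k=r^ka/(4\bar n),\qquad\Lambda=C_3\kappa^2b,\qquad e_k=2^{-b_k}/\Lambda .
$$

Let $\ell_k$ be the least power of two that is at least $C_2\kappa b_k$, and iterate while $b_k<b$. Choose $C_2$ so that the second bound in (A.1) is at most $\kappa^22^{-2b_k}$ for $b_k\ge1$. Next choose $C_3$ so that $\Lambda\ge2\beta\kappa+2^{r+1}\beta\|B\|_\infty$ in every iteration. Finally, choose $c_0$ so that $2^{b_0}\ge C\kappa^2\Lambda$ with $C$ large. Then the second bound in (A.1) is at most $e_k$.

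*Convergence.* Suppose that $\|\mathcal V^k-\mathcal V^*\|_\infty\le e_k$. Since $e_k\le1/(2\beta\kappa)$, the matrix $J=J(\mathcal V^k)$ satisfies the hypotheses of (A.1). Write

$$
\begin{aligned}
Z^{s+1}-\mathcal V^*={}&(I-BJ)(Z^s-\mathcal V^*)+B\big[J(Z^s-\mathcal V^*)-\mathcal U(Z^s)\big]\\
&+B\big[\mathcal U(Z^s)-\tilde{\mathcal U}(Z^s)\big].
\end{aligned}
$$

If $f_s:=\|Z^s-\mathcal V^*\|_\infty\le e_k$, Assumption 2 bounds the two brackets by $2\beta e_kf_s$ and $\beta(2e_k)^r$. Hence $f_{s+1}\le\frac\Lambda2(e_kf_s+e_k^r)$. By induction, $f_s\le(\Lambda e_k)^se_k\le e_k$ for $s\le r-1$. In particular, $f_{r-1}\le e_{k+1}$. The final error is thus at most $2^{-b}=\varepsilon$.

*Processors and table.* Block $i$ of $Z^{r-1}$ depends only on stages within distance $(r-1)(\ell_k+1)\le2r\ell_k$. These distances sum to at most $C\kappa b$. The output therefore depends only on the first $N'=\min\{N,\lceil C\kappa b\rceil\}\le M$ stages, and the other stages can be omitted.

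By Assumption 1 and the implicit function theorem, $\mathcal V^*$ is $\kappa$-Lipschitz on $X$. Take a uniform grid in $X$ with $\lfloor M^{1/(2\bar n)}\rfloor$ points per axis. At each grid point, store the first $N'$ blocks of $\mathcal V^*$ to precision $2^{-a}$. This takes at most $C\sqrt M\kappa b^2\le M$ bits. The nearest grid point supplies an initial guess with error at most $C\kappa2^{-2b_0}\le e_0$.

*Number of steps.* Processor $i$ reads processors $i+1,i+2,i+4,\dots$ modulo $N'$. After $s$ reads, it holds $2^s$ cyclically consecutive stages starting at $i$. A further read of processor $i-2^s$ adds the preceding $2^s$ stages. Iteration $k$ thus costs at most $\min\{\tau(N),\tau(\kappa b_k)+C\}$ steps.

For $k<K$, this exceeds the $k$th term of $\Phi$ by at most $C$, and only if $\kappa ar^k<N$. Such $k$ satisfy $r^k<\min\{N,b\}$, so there are at most $\nu$ of them. At most $C$ iterations have $k\ge K$, and each costs at most $\nu+C$. The total is at most $\Phi+C\nu$. □

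## Appendix B. Proof of Lemma 3

*Membership in the class.* For $1\le s\le r+1$, equations (2), (8), and (10) give

$$
|G^{(s)}|\le C\sum_j\gamma^{r+2-s}\delta_j^{r+1-s}\le Cm\gamma\le h^2.
$$

Thus $L_{xx}\ge h/\rho-h^2\ge h$. The stage cost is strongly convex, and the solution is unique and continuous in $x_0$. By (6) and (7), $|x_i^*-\rho^ix_0|\le h$. Therefore $|x_i^*|\le3$ and $|\lambda_i^*|=|u_i^*|\le4$. The entries of $R_i'$ give $\|R_i'\|\le3$, and the derivatives of orders $2,\dots,r$ are bounded by $h^2$.

Let $(Dx)_i=x_{i-1}-x_i$, with zero initial value. The system $J(\lambda,u,x)=f$ reads

$$
Dx+hu=f^1,\qquad hu+h\lambda=f^2,\qquad D^T\lambda+Ex=f^3,
$$

where $E$ is diagonal and $E\succeq hI$. It follows that

$$
h(\|x\|^2+\|\lambda\|^2)\le x^Tf^3-\lambda^T(f^1-f^2).
$$

Hence $\|(x,\lambda)\|\le\sqrt2\|f\|/h$ and $\|u\|\le(1+\sqrt2)\|f\|/h$. This gives $\|J^{-1}\|\le3/h=\kappa$.

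*Relevant cells.* By (7) and $\alpha_j\le\gamma^4\rho^{w_j}$, level $j$ of (11) moves the $i$th state by at most $\alpha_jw_j\rho^{i-w_j}\le\gamma^4w_j\rho^i$. Induction on $j$ and (9) show that the relevant cells exist and that

$$
|x_i^{(j)}-\rho^i|\le2\gamma\rho^i\qquad\text{for all }i,j.\tag{B.1}
$$

Since $h>5\gamma$ and $\delta_j\le\gamma\rho^{w_j}$, the points $x_i^{(j-1)}$ with $i\le w_j$ are more than $\delta_j$ apart. Their cells are thus distinct. For $i>w_j$, (B.1) gives $x_i^{(m)}<(1-3\gamma)\rho^{w_j}$, so $x_i^{(m)}$ lies in no cell of level $j$.

*Optimal trajectory.* By (7) and (8),

$$
|x_i^{(m)}-x_i^{(j-1)}|\le2\alpha_j/h\le\gamma\delta_j .
$$

If $(\theta,x_0)$ is regular and $i\le w_j$, then $x_i^{(m)}$ lies in the part of $c(i,j)$ on which $\psi'=1$. Consequently,

$$
G'(x_i^{(m)})=\sum_{j\le m:\ i\le w_j}\alpha_j\theta_{c(i,j)}.
$$

Comparison with (11) shows that $x^{(m)}$ solves (6). □

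## Appendix C. Proof of Lemma 4

Since $\log(1/\rho)\le2h=6/\kappa$, we have $w_j\log(1/\rho)\le6ar^{j-1}/j^2+1$. By (8), $\log(1/\delta_1)\le Ca$ and

$$
r^{-j}\log(1/\delta_{j+1})\le r^{-(j-1)}\log(1/\delta_j)+Ca/j^2 .
$$

Thus $\log(1/\delta_{m+1})\le Car^m\le Cr^{1-C_1}b$. This is at most $b$ when $C_1$ is large.

The last $C_1$ terms of $\Phi$ sum to at most $C_1\nu$. For $j\le m$,

$$
\tau(\min\{N,\kappa ar^{j-1}\})-\tau(w_j)\le1+2\log j .
$$

The left-hand side vanishes unless $\kappa ar^{j-1}/j^2<N$. In that case $r^{j-1}/j^2<\min\{N,b\}$, so $j\le C\min\{K,\nu\}$. Summing over these $j$ gives the bound on $t_m$. □
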